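# Collapse of the shell distribution model for the cores of a random graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shell distribution ERGM is the exponential family whose sufficient statistics are the shell sizes in the $k$-core decomposition of a graph. Its support is restricted to graphs of a given degeneracy $m$, in order to avoid the bad behavior common among ERGMs. We show that the model nevertheless collapses, for every parameter value and every $m=o(n)$. With overwhelming probability there is an index $K$ such that $o(n)$ vertices lie above shell $K$ and at most $n/K+o(n)$ lie below it. For fixed $m$ we compute the entropy of every shell distribution and determine exactly which ones the model can reproduce. We prove a zero–one law for the existence of the maximum likelihood estimator (MLE), show that it is consistent in the phase where it exists, and show that local Markov chains mix exponentially slowly when the model is fitted to data it cannot reproduce. Finally, we give an explicit correction that keeps the sufficient statistics and removes the collapse.

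## 1. Introduction

The core decomposition of Seidman (1983) sorts the vertices of a network into shells, from the periphery to the most tightly connected center. It is informative because real networks spread their vertices over many shells. The Erdős collaboration network, for example, has ten nonempty shells, of sizes $4780, 954, 466, 258,\dots,38$.

Karwa, Pelsmajer, Petrović, Stasi and Wilburne (2017) turned this summary into a statistical model. They took the shell sizes as the sufficient statistics of an exponential random graph model (ERGM), and conditioned on the degeneracy to make the model well behaved. They studied it by simulation on 18 vertices and left the asymptotics of the MLE open. The basic question behind their proposal has also remained open: which core structures can the model produce in a large network?

We answer this question. Apart from near-forests, the model produces only graphs with one dominant shell and almost nothing above it. Our contributions are the following.

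1. Section 3 states the collapse theorem. It is uniform in the parameters and holds throughout the range $m=o(n)$, which cannot be enlarged.
2. Sections 4–6 prove it. We count the graphs with a given shell distribution, characterize the distributions that the model can attain, and find the sharp asymptotic size of the dominant shell.
3. Section 7 treats inference: existence and consistency of the MLE, a closed formula for it, and slow mixing of the fitted model.
4. Section 8 introduces a corrected model that reproduces every shell profile and can be estimated consistently from one network.

For dense ERGMs with subgraph statistics, results of this type are due to Bhamidi, Bresler and Sly (2011), Chatterjee and Diaconis (2013), and Radin and Yin (2013). Mukherjee (2020) treats sparse ERGMs with degree statistics. These works use graph limits or the enumeration of graphs by degree sequence, and neither tool controls the shells of a sparse graph. On the side of cores, Kim et al. (2016) study the polytope of the edge-degeneracy model, and Karwa, Petrović and Bajić (2022) develop the support restriction for general ERGMs. Van Koevering, Benson and Kleinberg (2021) give a Markov chain on the graphs with prescribed shell indices. We know of no earlier asymptotic analysis of the shell distribution ERGM.

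Two ideas come from elsewhere. The first is that an exponential family sees only the concave envelope of the entropy; see Ellis, Haven and Turkington (2000). The second is the encoding of acyclic digraphs by parking functions. Priez (2014) gave it for automata, and Gruda and Peled (2026) use it, in essentially the form we need, for an asymptotic count of acyclic digraphs of constant out-degree. We prove the counting estimates in full, because we need them uniformly in the out-degree.

## 2. Technical preliminaries: shells, profiles and entropy

Graphs are simple, with vertex set $[n]=\{1,\dots,n\}$. The *$k$-core* of a graph is its largest subgraph of minimum degree at least $k$. The *shell index* of a vertex is the largest $k$ for which it lies in the $k$-core, and the *degeneracy* is the largest shell index. Let $\mathcal G_{n,m}$ be the set of graphs of degeneracy $m$.

The *shell distribution* of $g\in\mathcal G_{n,m}$ is $\mathbf n=(n_0,\dots,n_m)$, where $n_k$ counts the vertices of shell index $k$. The $k$-core has $N_k=\sum_{j\ge k}n_j$ vertices. A nonnegative integer vector with sum $n$ is realizable if and only if $n_m\ge m+1$ (Karwa et al., 2017, Section 7). Its *fiber* is the set of graphs realizing it, and $F(\mathbf n)$ is the size of the fiber. The *shell distribution ERGM* is

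$$
P_\theta(g)=\exp\Big\{\sum_{k=0}^m\theta_kn_k(g)-\psi_n(\theta)\Big\},\qquad g\in\mathcal G_{n,m},
$$

where $\theta\in\mathbb R^{m+1}$ is identified up to an additive constant. We write $P_\theta(\mathbf n)$ for the probability of a fiber.

A *profile* is a probability vector $p=(p_0,p_1,\dots)$, finitely supported unless stated otherwise. The profile of a graph is $\mathbf n/n$. The *height* of $p$ is the largest $k$ with $p_k>0$, and $\Delta_m$ is the simplex of profiles of height at most $m$. We write

$$
x_k=\sum_{j\ge k}p_j,\qquad \mu(p)=\sum_k kp_k,
$$

and $\mathbf 1_k$ for the profile concentrated on $k$.

**Definition 1.** Put $\kappa_0=0$ and $\kappa_k=k-1-\log k$ for $k\geq 1$. For $0\le r\le1$ let

$$
h_k(r)=\begin{cases}-(1-r)\log(1-r)+(k-1)r\log r+\kappa_k(1-r)&\text{if }k(1-r)\le1,\\[2pt] r\,[1+(k-1)\log(1-1/k)]&\text{otherwise.}\end{cases}
$$

The *shell entropy* of a profile is

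$$
S(p)=\sum_{k\ge0}\big[x_k\log x_k+x_k\,h_k(x_{k+1}/x_k)\big],\tag{1}
$$

where terms with $x_k=0$ vanish.

Each $h_k$ is continuous, vanishes at $0$ and $1$, and is twice continuously differentiable on $(0,1)$, with

$$
h_k''(r)=-\frac{(1-k(1-r))^+}{r(1-r)}.\tag{2}
$$

So $S$ is continuous on $\Delta_m$, and $S(\mathbf 1_k)=0$. If $p$ has height $K$ and $kp_k\le x_k$ for all $k<K$, then collecting terms in (1) gives

$$
S(p)=\sum_{k<K}p_k\Big(\kappa_k+\log\frac{x_k^{\,k}}{p_k}\Big)+(K-1)\,p_K\log p_K.\tag{3}
$$

**Definition 2.** Let $\hat S(p)$ be the supremum of $\sum_i\lambda_iS(p^i)$ over all finite convex decompositions $p=\sum_i\lambda_ip^i$ into profiles. We call $p$ *attainable* if $S(p)=\hat S(p)$.

**Example 3.** Let $m\ge2$ and $p=(1-r)\mathbf 1_0+r\mathbf 1_m$. Then $S(p)=(m-1)r\log r-(1-r)\log(1-r)$, which is first convex and then concave in $r$. Drawing the tangent from the origin shows that $p$ is attainable exactly when $r=0$ or $r\ge\rho$, where $\rho>0$ solves $\rho=1-e^{-m\rho}$. For $m=3$, no value $0<r<0.94$ is attainable.

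## 3. Collapse of the shell distribution ERGM

Our main result has two parts. The first says that the model generates only attainable profiles.

**Theorem 4.** *For every $\delta>0$ there is $c>0$ with the following property. For all $n\ge1/c$, all $m\le cn$ and all $\theta\in\mathbb R^{m+1}$, with $P_\theta$-probability at least $1-e^{-cn}$ the profile of the graph is within $\ell^1$-distance $\delta$ of an attainable profile.*

The second says that attainable profiles are nearly concentrated on their top shell. Let $T(z)$ be the solution $u\in[0,1]$ of $ue^{-u}=z$.

**Theorem 5.** *Every profile of height at most $1$ is attainable. An attainable profile of height $K\ge2$ satisfies*

1. *$p_j\le 2e^{\kappa_j-K}x_j$ for all $j<K$;*
2. *$p_K>1-1/K$ and $K-0.82<\mu(p)\le K$.*

*As $K\to\infty$, the supremum of $K(1-p_K)$ over attainable profiles of height $K$ tends to*

$$
c_*=\sum_{i\ge1}T(e^{-1-i})=0.2404\ldots
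$$

Thus a typical graph has an index $K\ge1$ with at most $\delta n$ vertices above shell $K$ and at most $(1/K+\delta)n$ below it. For fixed degeneracy the description is exact. Put $\omega_k=\omega_k(n)=\log(n^k/k!)-\kappa_k$.

**Theorem 6.** *Fix $m$.*

1. *Uniformly over realizable $\mathbf n$, $\ \log F(\mathbf n)=\sum_k\omega_kn_k+nS(\mathbf n/n)+o(n)$.*
2. *If $\mathbf n$ is realizable and $\mathbf n/n\to p$, then $\ \frac1n\log\sup_\theta P_\theta(\mathbf n)\to S(p)-\hat S(p)$.*
3. *A profile $p\in\Delta_m$ is the limit in probability of the profile of the graph, under some sequence of parameters, if and only if it is attainable.*

**Remark 7.** Since Theorem 4 is uniform, it also holds for mixtures over $\theta$ and $m\le cn$. This covers the model on graphs of degeneracy *at most* $m$, and the predictive distributions of its Bayesian versions. The range of $m$ is best possible: if $m=\lfloor\alpha n\rfloor$ with $0<\alpha<1$ and $\theta_0$ is very large, the graph is a clique on $m+1$ vertices together with isolated vertices.

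None of the six real networks tabulated by Karwa et al. (2017, Section 3.1) has an attainable profile, since each has under 5% of its vertices in its top shell. For the profile of the Erdős network, (1) gives $S<-1$, while $\hat S\ge0$ always. Large graphs with this profile therefore have fiber probability below $e^{-n}$ under every parameter.

## 4. Counting graphs with a given shell distribution

For $0\le b\le N$, let $F_k(b,N)$ be the number of graphs on $[N]$ with no edge inside $[b]$ that satisfy the following two conditions.

- **(A)** Every vertex outside $[b]$ has degree at least $k$.
- **(B)** The vertices outside $[b]$ can be deleted one at a time, each having degree at most $k$ when it is deleted.

Put $V_k(b,N)=F_k(b,N)/(N-b)!$.

Nested sets $[n]=C_0\supseteq\dots\supseteq C_{m+1}=\emptyset$ are the vertex sets of the cores of a graph exactly when, for each $k$, the edges inside $C_k$ but not inside $C_{k+1}$ satisfy (A) and (B), with $C_{k+1}$ in the role of $[b]$. Indeed, (A) puts $C_k$ inside the $k$-core, and (B) excludes all other vertices from it. The converse is the usual peeling algorithm. The conditions for different $k$ concern disjoint sets of vertex pairs, so

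$$
F(\mathbf n)=n!\prod_{k=0}^mV_k(N_{k+1},N_k).\tag{4}
$$

### 4.1. One shell

For $0<u_1\le\dots\le u_a$ let

$$
\Pi(u)=\operatorname{vol}\{y\in\mathbb R^a:0\le y_1\le\dots\le y_a,\ y_i\le u_i\text{ for all }i\},
$$

with $\Pi=1$ when $a=0$. If the $u_i$ are integers, then $a!\,\Pi(u)$ counts the *$u$-parking functions*. These are the maps from an $a$-set to the positive integers whose $i$th smallest value is at most $u_i$ (Stanley and Pitman, 2002). To see this, symmetrize the region and cut it into unit cubes. In particular, $\Pi(1,\dots,l)=(l+1)^{l-1}/l!$ (Konheim and Weiss, 1966).

For $b\ge k$, write $\Pi_k(b,N)=\Pi(u)$, where $a=N-b$ and $u_i=\binom{b+i-1}{k}$.

**Lemma 8.** *If $b\le t\le N$ and $t\ge\max(3k,1)$, then*

$$
\binom{N-b}{t-b}^{-1}V_k(b,t)\,\Pi_k(t,N)\le V_k(b,N)\le 2^{t-b}e^{3k(N-t)/t}\,V_k(b,t)\,\Pi_k(t,N).
$$

*Proof.* Consider acyclic digraphs on $[N]$ in which the vertices of $[t]$ are sinks. Let $D$ count those in which every other vertex has out-degree $k$, and $\bar D$ those in which every other vertex has out-degree at most $k$. We first show that

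$$
D=(N-t)!\,\Pi_k(t,N),\qquad \bar D=(N-t)!\,\Pi(\bar u),\quad\text{where }\bar u_i=\sum_{j\le k}\binom{t+i-1}{j}.
$$

This is the encoding credited in the introduction. List the sets of positive integers of permitted size so that, for every $s$, the subsets of $[s]$ come first. Given a parking function $f$ on $[N]\setminus[t]$, sort these vertices by $(f(v),v)$ and give them the positions $t+1,\dots,N$. The vertices of $[t]$ keep their own positions. Direct $v$ to the vertices whose positions form the $f(v)$th set. The parking condition says that all arcs point to earlier positions.

To invert the map, fill the positions in turn. Among the unplaced vertices whose out-neighbors are all placed, choose one whose out-neighborhood comes earliest in the list, breaking ties by label. A vertex that has just become available points to the latest position, so its out-neighborhood comes after all those already used. The resulting order is therefore sorted, and the two maps are inverse.

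Consecutive terms of $\bar u_i$ have ratio at most $k/(t-k)$, so $\bar u_i\le(1+3k/t)\binom{t+i-1}{k}$. Scaling the volume gives $\bar D\le e^{3k(N-t)/t}D$.

Two acyclic orientations of a graph with the same out-degrees are equal, because the arcs on which they differ would contain a directed cycle. Superimposing a graph counted by $F_k(b,t)$ and a digraph counted by $D$, and forgetting directions, is therefore injective. Hence $F_k(b,N)\ge F_k(b,t)D$, which is the lower bound.

For the upper bound, choose the last $t-b$ vertices in a deletion order. Direct each edge at the other deleted vertices away from the endpoint deleted first. This gives $F_k(b,N)\le\binom{N-b}{t-b}F^\circ\bar D$, where $F^\circ$ is defined like $F_k(b,t)$ but without (A).

It remains to show that $F^\circ\le2^{t-b}F_k(b,t)$. Impose (A) at one vertex $v$ at a time. If $v$ has degree $j<k$, adding any edge at $v$ preserves the degree conditions already imposed. It also preserves (B), since $v$ can be deleted first. Let $z_j$ count the current graphs in which $v$ has degree $j$. Double counting gives $(t-1-j)z_j\le(j+1)z_{j+1}$, so $z_j\le z_{j+1}/2$ for $j<k$. At least half of the graphs therefore survive each step. ∎

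**Lemma 9.** *Suppose that the increments $u_i-u_{i-1}$, $i\ge2$, are nondecreasing. Put $\sigma_1=\min_ju_j/j$ and $\sigma_i=\max(\sigma_1,u_i-u_{i-1})$ for $i\geq2$. For every integer $L\ge1$,*

$$
0\le\sum_{i=1}^a\log(e\sigma_i)-\log\Pi(u)\le L\log\frac{\sigma_a}{\sigma_1}+2\Big(\frac aL+1\Big)\log(L+1).
$$

*Proof.* Let $j$ attain the minimum, and put $w_i=\sigma_1+\dots+\sigma_i$. The sequence $u_i-i\sigma_1$ is convex, nonnegative, and zero at $j$. Hence $\sigma_i=\sigma_1$ for $i\le j$, while $w_i=u_i$ for $i\ge j$, and $w_i\le u_i$ for all $i$.

Use the coordinates $z_i=y_i-y_{i-1}\ge0$, where $y_0=0$, and set $1/\sigma_{a+1}=0$. On the polytope,

$$
\sum_i\frac{z_i}{\sigma_i}=\sum_{i\ge j}\Big(\frac1{\sigma_i}-\frac1{\sigma_{i+1}}\Big)y_i\le\sum_{i\ge j}\Big(\frac1{\sigma_i}-\frac1{\sigma_{i+1}}\Big)w_i=a.
$$

Thus $\Pi(u)\le(a^a/a!)\prod_i\sigma_i\le\prod_i e\sigma_i$.

For the other bound, split $[a]$ into $\lceil a/L\rceil$ intervals of length at most $L$. In an interval of length $l$ starting at $i$, require the sum of its first $s$ coordinates $z$ to be at most $s\sigma_i$, for each $s\le l$. Together these requirements imply $y\le w$. The interval contributes the volume

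$$
\sigma_i^{\,l}\,\frac{(l+1)^{l-1}}{l!}\ge\frac{(e\sigma_i)^l}{(l+1)^2},
$$

since $(l+1)^{l+1}/l!=\prod_{s\le l}(1+1/s)^{s+1}\ge e^l$. Finally, replacing every $\sigma_i$ by the first value in its interval lowers $\sum_i\log\sigma_i$ by at most $L\log(\sigma_a/\sigma_1)$. ∎

### 4.2. All shells together

When $m$ grows, the innermost part of the graph is dense and hard to count. We avoid counting it by holding it fixed. Assume $m=o(n)$, and put

$$
t=\big\lceil\sqrt{(m+1)n}\,\big\rceil,\qquad n'=n-t,
$$

so that $(m+1)/t\to0$ and $t/n\to0$. Write $\mathbf n=\mathbf i+\mathbf a$, where the *inner part* $\mathbf i$ counts the $t$ vertices of largest shell index. Let $q=\mathbf a/n'$ and $\xi_k=\sum_{j\ge k}q_j$. Then $\|q-\mathbf n/n\|_1\to0$.

**Proposition 10.** *Uniformly over realizable $\mathbf n$,*

$$
\log F(\mathbf i+\mathbf a)=\Lambda_{\mathbf i}(\mathbf a)+W(\mathbf a)+o(n),\qquad W(\mathbf a)=\sum_{k}(Q_k+R_k).
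$$

*Here $\Lambda_{\mathbf i}$ is affine. Given $n$ and $m$, the term $Q_k$ depends only on $\xi_k$, and $R_k$ only on $(\xi_k,\xi_{k+1})$. Moreover:*

1. *For large $n$ and all $k$, we have $Q_k\le-\frac n3\xi_k(1-\xi_k)$, with $Q_k=0$ if $\xi_k\in\{0,1\}$, and*
$$0\le R_k\le n\min\{1/\max(k,1),\ 2q_k^{2/3}\}.$$
2. *For each fixed $k$, uniformly, $Q_k=n\xi_k\log\xi_k+o(n)$ and $R_k=n\xi_kh_k(\xi_{k+1}/\xi_k)+o(n)$.*

*Proof.* Put $M_k=\max(N_k,t)=t+n'\xi_k$. In (4), apply Lemma 8 with cut point $M_{k+1}$ to each shell with $N_k>t$. At most one of these shells has $N_{k+1}<t$. The total error is at most $\log\binom nt+t\log2+3mn/t=o(n)$, so

$$
\log F(\mathbf n)=\log\frac{n!\,F(\mathbf i)}{t!}+\sum_k\log\Pi_k(M_{k+1},M_k)+o(n).\tag{5}
$$

*The terms $R_k$.* Consider one shell, with $b=M_{k+1}$, $N=M_k$ and $a=N-b$. Put $R_k=0$ if $a=0$. Define

$$
\ell_0(s)=-\log s,\qquad \ell_k(s)=1+\log\binom{s-2}{k-1}\quad(k\ge1).
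$$

For $k=0$ we have $\Pi_0(b,N)=1/a!$, and we put $R_0=\log\binom Nb$.

For $k\ge1$, the increments of $u_i=\binom{b+i-1}k$ are $v_i=\binom{b+i-2}{k-1}$, and $u_i\ge iv_1$. So in Lemma 9 we have $\sigma_i=\max(\sigma_1,v_i)$ for all $i\ge1$. Put

$$
R_k=\sum_{i=1}^a\log^+(\sigma_1/v_i).
$$

Since $v_{i+1}/v_i\le1+2m/t$, we have $\log(\sigma_a/\sigma_1)\le2ma/t$. Take $L=\lceil\sqrt{t/(m+1)}\,\rceil$. The errors in Lemma 9, summed over all shells, are at most

$$
2Lmn/t+2(n/L+m)\log(L+1)=o(n).
$$

Therefore

$$
\sum_k\log\Pi_k(M_{k+1},M_k)=\sum_k\ \sum_{M_{k+1}<s\le M_k}\ell_k(s)+\sum_kR_k+o(n).\tag{6}
$$

For $k\ge1$,

$$
\frac{\sigma_1}{v_i}\le\frac{u_i}{iv_i}=\frac{b+i-1}{ki}\le\frac n{ki},\tag{7}
$$

so $R_k\le\int_0^a\log^+(n/(ky))\,dy$. The bound for $k=1$ also holds for $R_0$. The integral is at most $n/k$. It is also at most $2n^{1/3}a^{2/3}$, because $\log z\le(3/e)z^{1/3}$. This proves the bounds on $R_k$ in part 1.

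Now fix $k$. Part 2 for $R_0$ is Stirling's formula, and for $R_1$ it follows from $R_1=a\log((N-1)/a)$. For $k\ge2$ it suffices to consider sequences with $b/n\to y$ and $N/n\to x$. If $x=y$, then $R_k=o(n)$ by part 1. If $y=0$, then $R_k=o(n)$ by (7), since only the terms with $i\le b$ contribute. Otherwise put $z=\min\{x,ky/(k-1)\}$. Minimizing $u_j/j$ gives $\sigma_1\sim n^{k-1}z^k/(k!\,(z-y))$, and hence

$$
\frac{R_k}n\to\int_y^z\log\frac{z^k}{k(z-y)s^{k-1}}\,ds=z\,h_k(y/z)=x\,h_k(y/x).
$$

The last equality holds because $h_k$ is linear on $[0,1-1/k]$.

*The terms $Q_k$.* Put $Q_0=0$. For $k\ge1$ put $d_k=\ell_k-\ell_{k-1}$ and

$$
Q_k=\sum_{t<s\le M_k}d_k(s)-\xi_k\sum_{t<s\le n}d_k(s).
$$

The double sum in (6) equals $\sum_ka_k\bar\ell_k+\sum_kQ_k$, where $\bar\ell_k$ is the average of $\ell_k$ over $t<s\le n$. This gives the stated formula, with

$$
\Lambda_{\mathbf i}(\mathbf a)=\log\big(n!\,F(\mathbf i)/t!\big)+\sum_ka_k\bar\ell_k.
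$$

We have $d_1(s)=1+\log s$ and $d_k(s)=\log\frac{s-k}{k-1}$ for $k\ge2$. Thus $d_k(s+1)-d_k(s)\ge1/n$ for $t<s<n$. Comparing the partial sums of $d_k$ with their chord gives $Q_k\le-\frac{n'^2}{2n}\xi_k(1-\xi_k)$, which completes part 1. Constants added to $d_k$ cancel in $Q_k$, so part 2 for $Q_k$ follows from Riemann sums for $\int_0^\xi\log s\,ds-\xi\int_0^1\log s\,ds=\xi\log\xi$. ∎

*Proof of Theorem 6(1).* For fixed $m$ we have $t=O(\sqrt n)$ and $\log(F(\mathbf i)/t!)=O(t\log t)=o(n)$. Also $\bar\ell_k+\frac1n\log n!=\omega_k+o(1)$. Substitute these into Proposition 10 and use the uniform continuity of $S$. ∎

## 5. Concentration on attainable profiles

The parameters enter the log-likelihood linearly, so they cancel when a shell distribution is compared with a mixture that has the same mean. Throughout this section $m=o(n)$.

**Lemma 11.** *Let $\mathbf n=\mathbf i+\mathbf a$ be realizable. Let $\mathbf a'$ be a random nonnegative integer vector with sum $n'$ and mean $\mathbf a$. Then, uniformly,*

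$$
\log\sup_\theta P_\theta(\mathbf n)\le W(\mathbf a)-\mathbb E\,W(\mathbf a')+o(n).
$$

*Proof.* The vector $\mathbf a'$ vanishes wherever $\mathbf a$ does. So $\mathbf i+\mathbf a'$ is realizable and has inner part $\mathbf i$. By Proposition 10,

$$
0\ge\log P_\theta(\mathbf i+\mathbf a')=\Lambda'(\mathbf a')+W(\mathbf a')+o(n),
$$

where $\Lambda'$ is affine and the error does not depend on $\theta$. Taking expectations gives $\Lambda'(\mathbf a)\le-\mathbb EW(\mathbf a')+o(n)$. Insert this into the same formula for $\log P_\theta(\mathbf i+\mathbf a)$. ∎

Let $S_K(p)$ be the sum of the terms $k\le K$ in (1). It is also defined for profiles of infinite support.

**Lemma 12.** *Suppose $\mathbf n/n\to p$ in $\ell^1$, where $p$ may have infinite support. Let $p=\sum_i\lambda_ip^i$ be a finite convex decomposition with $p^i_k=p_k$ for all $k>K$. Then*

$$
\limsup\frac1n\log\sup_\theta P_\theta(\mathbf n)\le S_K(p)-\sum_i\lambda_iS_K(p^i).
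$$

*Proof.* Let $\gamma$ be the minimum of $1$ and the ratios $q_k/p_k$ with $k\le K$ and $p_k>0$. Then $\gamma\to1$. The vectors $q^i=q+\gamma(p^i-p)$ are profiles, they converge to $p^i$, and $\sum_i\lambda_iq^i=q$.

Choose $i$ with probability $\lambda_i$, and independently choose $U$ uniformly from $[0,1)$. Let $\mathbf a'$ have the tail sums $\lfloor U+n'\sum_{j\ge k}q^i_j\rfloor$. Then $\mathbb E\mathbf a'=\mathbf a$, and the tail sums with $k>K$ equal those of $\mathbf a$. In Lemma 11 the terms with $k>K$ therefore cancel exactly. Proposition 10(2) evaluates the others. ∎

*Proof of Theorem 4.* Suppose the theorem fails for some $\delta$. There are at most $\binom{n+m}m$ shell distributions, which is $e^{o(n)}$ when $m=o(n)$. So there is a sequence of $(n,m,\theta,\mathbf n)$ with $n\to\infty$, $m=o(n)$ and

$$
P_\theta(\mathbf n)\ge e^{-o(n)},\tag{8}
$$

along which $\mathbf n/n$ stays at distance at least $\delta$ from all attainable profiles.

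*Step 1: the profile is concentrated near its median.* Let $J$ be a median of $q$, and put

$$
\chi=\sum_kq_k|k-J|=\sum_{k\ge1}\min(\xi_k,1-\xi_k)\le2\sum_k\xi_k(1-\xi_k).
$$

Apply Lemma 11 with $\mathbf a'=n'\mathbf 1_j$ chosen with probability $q_j$. Proposition 10(1) gives $W(\mathbf a')\ge0$, so (8) implies $\chi/6\le\sum_kR_k/n+o(1)$. For every integer $L\ge1$, Hölder's inequality gives

$$
\sum_{|k-J|>L}q_k^{2/3}\le\chi^{2/3}\Big(\sum_{|j|>L}j^{-2}\Big)^{1/3}\le\chi^{2/3}(2/L)^{1/3}.
$$

Consequently

$$
\frac\chi6\le\sum_{k\geq 0,\ |k-J|\le L}\frac1{\max(k,1)}+2\chi^{2/3}(2/L)^{1/3}+o(1).\tag{9}
$$

Taking $L=1$ shows that $\chi$ is bounded.

Suppose $J\to\infty$ along a subsequence. Letting $n\to\infty$ and then $L\to\infty$ in (9) gives $\chi\to0$. Then $\|q-\mathbf 1_J\|_1\to0$, which is a contradiction because $\mathbf 1_J$ is attainable.

So $J$ is bounded, and hence so is $\mu(q)$. Pass to a subsequence along which $q\to p$ in $\ell^1$. The limit satisfies $\sum_kx_k<\infty$.

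*Step 2: the limit has finite support.* Suppose all $x_k$ are positive. Then $x_{k+1}/x_k<1-1/k$ for infinitely many $k$. Otherwise $(k-1)x_k$ would eventually be nondecreasing, and $\sum x_k$ would diverge.

Choose two such indices $j<K$, and multiply $x_{j+1},\dots,x_K$ by a common factor $s$ close to $1$. The resulting profile is affine in $s$ and agrees with $p$ above $K$. The functions $h_j$ and $h_K$ are evaluated in their linear ranges, and the ratios $x_{k+1}/x_k$ for $j<k<K$ do not change. So every term $x_kh_k(x_{k+1}/x_k)$ is affine in $s$, while $\sum_{j<k\le K}x_k\log x_k$ is strictly convex in $s$. Lemma 12, applied to two values of $s$ symmetric about $1$, contradicts (8).

*Step 3: the limit is attainable.* Let $K$ be the height of $p$. Lemma 12 now applies to every convex decomposition of $p$, with $S_K=S$. By (8), $S(p)=\hat S(p)$. This contradicts the choice of the sequence. ∎

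For fixed $m$, we use from now on the coordinates $\eta=\theta+\omega$. Put

$$
\Psi(\eta)=\max_{p\in\Delta_m}\{S(p)+\langle\eta,p\rangle\},
$$

and let $\mathcal M(\eta)$ be the set of maximizers. The realizable profiles are polynomially many and become dense in $\Delta_m$. So Theorem 6(1) has the following consequence.

**Corollary 13.** *Fix $m$. Then $\frac1n\psi_n(\eta-\omega)\to\Psi(\eta)$, locally uniformly in $\eta$. If $\eta_n\to\eta$, then under $P_{\eta_n-\omega}$ the profile lies in any given neighborhood of $\mathcal M(\eta)$, except with exponentially small probability.*

*Proof of Theorem 6(2).* Lemma 12 with $K=m$ gives the upper bound. For each fixed $\eta$,

$$
\tfrac1n\log P_{\eta-\omega}(\mathbf n)\to S(p)+\langle\eta,p\rangle-\Psi(\eta).
$$

The convex hull of the graph of $S$ over $\Delta_m$ is compact, so separation gives $\hat S(p)=\inf_\eta\{\Psi(\eta)-\langle\eta,p\rangle\}$. This yields the lower bound. ∎

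## 6. Geometry of the attainable profiles

For $K\ge2$ and $j<K$, put

$$
\beta_j=2e^{\kappa_j-K},\qquad B_K=\sum_{j<K}(K-j)\beta_j.
$$

Thus $\beta_0=\beta_1=2e^{-K}$, and $j\beta_j=2e^{j-1-K}$ for $j\ge1$. Direct evaluation gives

$$
B_2<0.82,\qquad B_3<0.64,\qquad B_4<0.45.
$$

The sequence $B_K$ decreases. Indeed, $\kappa_1=\kappa_0=0$ and $\kappa_{j+1}\le\kappa_j+1$ give

$$
\tfrac12e^{K+1}(B_{K+1}-B_K)=K+1+\sum_{j<K}(K-j)\big(e^{\kappa_{j+1}}-e^{\kappa_j+1}\big)\le1-(e-2)K<0.
$$

We also have $K\beta_{K-i}\le2(i+1)e^{-i}$ for $1\le i\le K$, so $B_K\to0$.

*Proof of Theorem 5.* On $\Delta_1$, the function $S=-p_0\log p_0$ is concave, so every profile there is attainable.

Let $p$ be attainable of height $K\ge2$, and put $\varepsilon_j=p_j/x_j$. Fix $j<K$ with $p_j>0$. Let $\bar\mu=\sum_{k>j}kp_k/x_{j+1}$ be the mean shell index above $j$. Rescale $x_{j+1},\dots,x_K$ by a common factor, so that $r=x_{j+1}/x_j$ runs through $[0,1]$. Along this segment, $S$ equals an affine function of $r$ plus $x_jf(r)$, where

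$$
f(r)=(\bar\mu-j)\,r\log r+h_j(r).
$$

Since $p$ is attainable, the tangent to $f$ at $r_0=1-\varepsilon_j$ lies above $f$. Hence $f''(r_0)\le0$ and $f(r_0)-r_0f'(r_0)\ge f(0)=0$. By (2), the first inequality forces $j\varepsilon_j<1$, so the first formula for $h_j$ applies. The two inequalities then read

$$
\bar\mu\,\varepsilon_j\le1,\qquad \varepsilon_je^{-\bar\mu\varepsilon_j}\le e^{\kappa_j-\bar\mu}.\tag{10}
$$

They also hold trivially when $p_j=0$.

*Part 1.* We show $\varepsilon_j\le\beta_j$ by downward induction on $j$. The function $\varepsilon e^{-\bar\mu\varepsilon}$ increases on $[0,1/\bar\mu]$. So if $\varepsilon_j>\beta_j$, then (10) and the induction hypothesis give

$$
\log2<K-\bar\mu+\bar\mu\beta_j\le\sum_{j<i<K}(K-i)\beta_i+K\beta_j.\tag{11}
$$

We rule this out in four cases.

- If $j=K-1$, the right side is at most $4e^{-2}<0.55$.
- If $2\le j\le K-2$, it is at most $B_K+j\beta_j\le B_4+2e^{-3}<0.55$.
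- If $j\le1$ and $K\ge3$, it is at most $B_K<0.64$.
- If $j=0$ and $K=2$, then (10) for the index $1$ gives $\varepsilon_1<0.204$. Since $\bar\mu=2-\varepsilon_1$, the middle term of (11) is $\varepsilon_1(1-2e^{-2})+4e^{-2}<0.691$.

All four bounds are smaller than $\log2=0.693\ldots$

*Part 2.* We have $0\le K-\mu(p)\le B_K<0.82$. Also $p_K=\prod_{j<K}(1-\varepsilon_j)\ge\prod_{j<K}(1-\beta_j)$. This product exceeds $0.53$ for $K=2$ and $0.70$ for $K=3$. For $K\ge4$,

$$
K(1-p_K)\le B_K+\sum_{j<K}j\beta_j<0.45+\frac{2e^{-2}}{1-e^{-1}}<1.
$$

*The constant $c_*$.* Fix $i$, put $j=K-i$, and let $K\to\infty$. Since $0\le K-\bar\mu\le B_K\to0$, we have $\bar\mu e^{\kappa_j-\bar\mu}\to e^{-1-i}$. So (10) gives $\limsup Kp_{K-i}\le T(e^{-1-i})$. The bound $Kp_{K-i}\le2(i+1)e^{-i}$ allows us to sum over $i$, and this proves the upper bound.

For the lower bound, we first record the equations for a maximizer. Let $p$ maximize $S+\langle\eta,\cdot\rangle$ over a face of a simplex, and suppose it has height $K\ge2$. Then $p$ is attainable, since its decompositions stay in the face. By part 1, formula (3) holds near $p$ in $\Delta_K$. The function $-p_j\log p_j$ has infinite slope at $0$, so $p_j>0$ for every index $j<K$ of the face. Differentiating (3) gives, for these $j$,

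$$
\eta_j-\eta_K=K-\kappa_j+\log\frac{p_j\,p_K^{K-1}}{x_j^{\,j}}+\sum_{j<k<K}\frac{kp_k}{x_k}.\tag{12}
$$

Now fix $L$ and $\delta>0$. Use the face with indices $K-L,\dots,K$, and take $\eta_K=0$ and $\eta_j=-\delta$ for its other indices. Proposition 10 implies $h_k\le1/k$, so $S\le(L+1)/(K-L)$ on this face. The objective vanishes at $\mathbf 1_K$, so for large $K$ every maximizer has height $K$.

Along a subsequence, $Kp_{K-i}$ converges to some $y_i\in[0,1]$ for each $1\le i\le L$. In the limit, (12) becomes $-\delta=i+1+\log y_i-y_i$. Hence

$$
K(1-p_K)\to\sum_{i=1}^LT(e^{-1-i-\delta}).
$$

Let $\delta\to0$ and $L\to\infty$. ∎

For $K\ge2$, we call the set of attainable profiles of height $K$ *phase $K$*. We call $\Delta_1$ *phase 1*.

**Lemma 14.** *On any face of $\Delta_m$, the function $S+\langle\eta,\cdot\rangle$ has at most one maximizer in each phase. Its maximizers are therefore linearly independent.*

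*Proof.* The function $S$ is strictly concave on $\Delta_1$. For $K\ge2$, phase $K$ lies in the convex set

$$
\{p\in\Delta_K: p_j\le\beta_jx_j\text{ for all }j<K\}.
$$

We show that $S$ is strictly concave on this set.

At an interior point of a segment in the set, write the derivative of $x_k$ along the segment as $x_ky_k$, so that $y_0=0$. By (1) and (2), the second derivative of $S$ is

$$
\sum_{k=1}^Kx_ky_k^2-\mathcal E,\qquad \mathcal E=\sum_{k<K}w_k(y_{k+1}-y_k)^2,\qquad w_k=\frac{x_{k+1}(1-k\varepsilon_k)}{\varepsilon_k}.
$$

If $\varepsilon_k=0$, then $p_k$ vanishes along the segment and $y_{k+1}=y_k$. In that case we omit the term and read $1/w_k=0$. We have $\mathcal E>0$, and Cauchy–Schwarz gives $y_j^2\le\mathcal E\sum_{k<j}1/w_k$. Therefore

$$
\sum_jx_jy_j^2\le\mathcal E\sum_{k<K}\frac{(K-k)\beta_k}{1-k\beta_k}.
$$

For $K=2$ the last sum is less than $0.92$. For $K\ge3$ it is at most $B_3/(1-2e^{-2})<0.88$. So the second derivative is negative.

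All maximizers are attainable. They thus have distinct heights, which makes them linearly independent. ∎

*Proof of Theorem 6(3).* If the profile converges in probability to $p$, then some sequence $\mathbf n$ with $\mathbf n/n\to p$ has probability $e^{-o(n)}$. By Theorem 6(2), $p$ is attainable.

Conversely, let $p$ be attainable. It lies in the relative interior of a face, where $\hat S$ has a supporting plane at $p$. So $p$ maximizes some $S+\langle\eta,\cdot\rangle$ on that face. By Lemma 14 there is a vector $\zeta$ such that $\langle\zeta,\cdot\rangle$ is larger at $p$ than at every other maximizer. As $\delta\downarrow0$, the maximizers on the face for $\eta+\delta\zeta$ converge to $p$.

Making the coordinates outside the face sufficiently negative now gives parameters whose maximizers over $\Delta_m$ are all arbitrarily close to $p$. Corollary 13 and a diagonal choice finish the proof. ∎

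## 7. Existence of the MLE and behavior of the fitted model

In this section $m\ge2$ is fixed.

### 7.1. Edges and triangles on the fiber

**Lemma 15.** *In every fiber, all but a fraction $e^{-n}$ of the graphs have $\sum_kkn_k-O(n/\log n)$ edges and $O(n/\log n)$ triangles.*

*Proof.* Consider a graph in the fiber with $E$ edges and $\tau$ triangles. Peeling gives an acyclic orientation in which each out-degree is at most the shell index, so $E\le\sum kn_k$. At least $\tau/m^2$ vertices $v$ have out-neighbors $u,w$ with $u\to w$.

Record all the lists of out-neighbors. For each such $v$, replace one entry $w$ by the position of $u$ in the list of $v$ and the position of $w$ in the list of $u$. By acyclicity, this record determines the graph. So there are at most $e^{O(n)}n^{E-\tau/m^2}$ such graphs. Theorem 6(1) gives $F(\mathbf n)=e^{O(n)}n^{\sum kn_k}$. Summing over $E$ and $\tau$ proves the claim. ∎

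In particular, the number of triangles per vertex tends to zero under every parameter. The triadic effects seen in small simulations do not persist.

### 7.2. Fitting the model to a network

The MLE $\hat\theta$ exists if and only if the observed statistic lies in the relative interior of the convex hull of its possible values. In that case the fitted mean equals the observed statistic (Brown, 1986). Here the condition is that $n_j\ge1$ for all $j<m$ and $n_m\ge m+2$.

**Theorem 16.** *Suppose the observed profiles $\mathbf n/n$ converge to a point $p$ in the relative interior of $\Delta_m$.*

1. *Under $P_{\hat\theta}$, the profile converges in distribution to the unique finitely supported law $\nu$ with mean $p$ and $\int S\,d\nu=\hat S(p)$.*
2. *If $p$ is attainable, then $\nu$ is the point mass at $p$, and for $j<m$,*
$$
\hat\theta_j-\hat\theta_m=1+\log\frac{n_j\binom{n_m}{m-1}}{\binom{N_j}{j}}+\sum_{j<k<m}\frac{kn_k}{N_k}+o(1).
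$$
3. *If $p$ is not attainable, then $\nu$ charges at least two phases. There is $c>0$ such that, for large $n$, every Markov chain that has stationary law $P_{\hat\theta}$ and changes at most $n/10$ edges per step has mixing time at least $e^{cn}$.*

*Proof.* Normalize $\hat\eta=\hat\theta+\omega$ by $\hat\eta_m=0$. It minimizes the convex function $\frac1n\psi_n(\eta-\omega)-\langle\eta,\mathbf n/n\rangle$. These functions converge locally uniformly to $\Psi(\eta)-\langle\eta,p\rangle$. The limit is coercive, because $\Psi(\eta)\ge\max_k\eta_k$ and $p$ is interior. So $\hat\eta$ is bounded.

Take a subsequence along which $\hat\eta\to\eta$ and the law of the profile converges to some $\nu$. By Corollary 13, $\nu$ is supported on the finite set $\mathcal M(\eta)$. By the likelihood equations it has mean $p$. Hence

$$
\hat S(p)\ge\int S\,d\nu=\Psi(\eta)-\langle\eta,p\rangle\ge\hat S(p).
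$$

Any other law as in part 1 must then also be supported on $\mathcal M(\eta)$, and Lemma 14 shows that it equals $\nu$. This proves part 1.

If $p$ is attainable, the point mass at $p$ is such a law. So $p\in\mathcal M(\eta)$, and (12) with $K=m$ determines $\eta$. Subtracting $\omega$ gives the formula in part 2.

If $p$ is not attainable, then $\nu$ is not a point mass, so by Lemma 14 it charges at least two phases. Let $K$ be the lowest of them. By Theorem 5, no attainable profile has mean in $(K,K+0.18)$, and none of height above $m$ is close to $\Delta_m$. By Theorem 4 and Lemma 15, the graphs whose number of edges lies between $(K+0.02)n$ and $(K+0.16)n$ have total probability at most $e^{-2cn}$, for some $c>0$. The probabilities of the two sides of this gap converge to positive limits.

Start the chain from its stationary law conditioned on the less likely side. It cannot change sides without entering the gap, and it enters the gap within $e^{cn}$ steps with probability $O(e^{-cn})$. Its total variation distance from stationarity is therefore still at least $1/2-o(1)$ at that time. ∎

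Part 3 applies to the Metropolis sampler that Karwa et al. (2017) use to compute the MLE.

### 7.3. Estimation when the model is true

**Theorem 17.** *Fix $\eta$, and observe one graph from $P_{\eta-\omega}$.*

1. *If $\mathcal M(\eta)$ is a single profile of height $m$, then the MLE exists with probability tending to $1$, and $\hat\eta\to\eta$ in probability, up to an additive constant.*
2. *If $\mathcal M(\eta)$ contains no profile of height $m$, then with probability $1-O(n^{-1/2})$ the $m$-core is a clique on $m+1$ vertices, and the MLE does not exist.*

These cases cover almost every $\eta$, since $\mathcal M(\eta)$ is a single point wherever the convex function $\Psi$ is differentiable.

*Proof.* In case 1 the maximizer is interior and satisfies (12). The claim follows from Corollary 13 and Theorem 16(2).

In case 2, Corollary 13 shows that $n_m\le\delta n$, except with exponentially small probability, for each $\delta>0$. It remains to show that for small $\delta$,

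$$
P_{\eta-\omega}(m+1<n_m\le\delta n)=O(n^{-1/2}).\tag{13}
$$

Below, $C$ denotes constants that depend only on $m$ and $\eta$. Let $k=m-1$ and $m+2\le b\le N\le n$. Choose uniformly a graph counted by $F_k(b,N)$. Let $Z$ be the number of vertices with exactly $k$ neighbors in $[b]$.

By (B), all the other neighbors of such a vertex are deleted before it. These $Z$ vertices are therefore pairwise nonadjacent and can be deleted last. Given an ordered pair $v,w$ of them, replace one edge from $v$ to $[b]$ by the edge $vw$. This preserves (A) and (B). The change can be undone from the ordered edge $vw$ and one vertex of $[b]$. Since the graph has at most $kN$ edges, $\mathbb E\,Z(Z-1)\le2kNb$. Hence $1+\mathbb EZ\le C\sqrt{nb}$.

Next, join the vertex $b$ to any $k$ vertices of $[b-1]$, and exchange its label with any label in $\{b,\dots,N\}$. The result is counted by $F_k(b-1,N)$. It arises in at most $1+Z$ ways, since the relabeled vertex has exactly $k$ neighbors in $[b-1]$. By Jensen's inequality,

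$$
V_k(b-1,N)\ge\binom{b-1}k\frac{V_k(b,N)}{1+\mathbb EZ},
$$

and so

$$
V_{m-1}(b,N)\le C\sqrt n\,b^{3/2-m}\,V_{m-1}(b-1,N).\tag{14}
$$

Now let $n_m=b=m+1+j$ with $j\ge1$. Obtain $\mathbf n^*$ from $\mathbf n$ by moving $j$ vertices from shell $m$ to shell $m-1$. Counting orientations gives $V_m(0,b)\le(b+1)^{mb}/b!\le C^jb^{(m-1)j}$. Also $e^{\theta_m-\theta_{m-1}}\le C/n$, and $b!/(m+1)!\ge(b/C)^j$. Iterating (14) and using (4), we obtain

$$
\frac{P_\theta(\mathbf n)}{P_\theta(\mathbf n^*)}\le\Big(\frac Cn\cdot b^{m-1}\cdot\sqrt n\,b^{3/2-m}\Big)^j=\big(C\sqrt{b/n}\,\big)^j.
$$

The pair $(\mathbf n^*,j)$ determines $\mathbf n$. Choose $\delta$ with $C\sqrt\delta\le1/2$. The probability in (13) is then at most $\sum_{j\ge1}2^{1-j}C\sqrt{(m+1+j)/n}=O(n^{-1/2})$. ∎

**Remark 18.** In a simulation with $n=18$ and $m=3$, Karwa et al. (2017, Section 4.2) found that the size of the top shell had two modes, at $16$ and at $4$. These match the two alternatives of Theorem 17: a dominant top shell, or a clique on $m+1$ vertices.

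## 8. A corrected shell distribution model

In (1), each term $x_kh_k(x_{k+1}/x_k)$ is concave, being the perspective of a concave function. The collapse comes entirely from the convex terms $x_k\log x_k$, and a base measure can cancel them. For $\gamma\ge0$ define

$$
P^{\gamma}_\theta(g)\ \propto\ \exp\Big\{\sum_{k=0}^m\theta_kn_k(g)\Big\}\prod_{k=1}^m\big(N_k(g)!\big)^{-\gamma},\qquad g\in\mathcal G_{n,m}.
$$

This family has the same sufficient statistics and is still uniform on each fiber. We parametrize it by $\theta_k=\eta_k-\omega_k+\gamma k(\log n-1)$.

**Theorem 19.** *Fix $m\ge2$.*

1. *Let $\gamma>1$. For every $\eta$, the profile converges in probability to an interior point $p(\eta)$ of $\Delta_m$. Every interior point arises from exactly one $\eta$, up to an additive constant. For every $\eta$, the MLE from one graph exists with probability tending to $1$ and is consistent. If observed profiles converge to any interior point, the fitted model concentrates at that point.*
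2. *Let $\gamma<1$. There is a nonempty open set of profiles $p$ such that $\sup_\theta P^\gamma_\theta(\mathbf n)$ is exponentially small whenever $\mathbf n/n\to p$.*

*Proof.* By Stirling's formula and Theorem 6(1), Corollary 13 holds with $S$ replaced by

$$
S^\gamma(p)=(1-\gamma)\sum_kx_k\log x_k+\sum_kx_kh_k(x_{k+1}/x_k).
$$

For $\gamma>1$ this function is strictly concave, and it is differentiable in the interior. At a boundary point, its derivative toward any interior point is $+\infty$. This comes from the term $(1-\gamma)x_m\log x_m$ if $p_m=0$, and from $h_j'(1)=-\infty$ if $p_m>0=p_j$. The other terms are concave, so their derivatives are not $-\infty$.

Hence $S^\gamma+\langle\eta,\cdot\rangle$ has a unique maximizer. It is interior and is characterized by $\eta=-\nabla S^\gamma(p)$, up to a constant. If observed profiles converge to an interior point $p$, the argument of Theorem 16 shows that $\hat\eta$ is bounded and that each of its limit points has maximizer $p$. All the claims of part 1 follow.

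For $\gamma<1$, the restriction of $S^\gamma$ to the edge from $\mathbf 1_{m-1}$ to $\mathbf 1_m$ is $(1-\gamma)r\log r+h_{m-1}(r)$. By (2) it is strictly convex near $r=0$. By continuity there are a vector $v$ and an open set of $p$ such that $p\pm v$ are interior and

$$
2S^\gamma(p)<S^\gamma(p+v)+S^\gamma(p-v).
$$

Round $nv$ to an integer vector $\mathbf v$ with sum zero. Then, for some $c>0$, all large $n$ and all $\theta$,

$$
P^\gamma_\theta(\mathbf n)^2\le e^{-cn}P^\gamma_\theta(\mathbf n+\mathbf v)\,P^\gamma_\theta(\mathbf n-\mathbf v)\le e^{-cn}.\qquad∎
$$

## 9. Discussion

The mechanism of the collapse is simple. Moving a vertex from shell $k-1$ into the $k$-core gives it one more edge to place, and the number of available endpoints grows with that core. A large core therefore attracts further vertices more strongly than a small one. Linear weights on the shell sizes cannot offset this effect. Fixing the degeneracy cannot either, because a single clique on $m+1$ vertices satisfies the restriction. The factorials of Section 8 offset it directly.

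Three questions remain open. First, we prove consistency of the MLE but not asymptotic normality, which would need finer estimates of the fiber sizes. Second, we do not know whether local Markov chains mix rapidly for the corrected model. Third, one may add an edge count to the sufficient statistics. With an edge parameter near $-\log n$, that family contains sparse Erdős–Rényi graphs conditioned on their degeneracy. Its entropy is different, and our results do not determine which profiles it attains.
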